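# Herd Immunity with Assistant Nodes: A Vanishing Fraction if Prevention Wins Ties, a Constant Fraction if the Rival Does

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In the rival-preventing model C⁻IC of Shi et al., an assistant node starts a preventing cascade when the rival cascade reaches it. We ask how many assistants protect a network against a rival that will start at a uniformly random node. If the preventing cascade wins ties, then every network with $n$ nodes and average expected out-degree $\bar d$ has, for each $k\le n\ln(1+\bar d)$, at most $k$ assistants that hold the expected rival spread to $n^{1-k/(n\ln(1+\bar d))}$. Thus $o(n)$ assistants suffice in every sparse network. If the rival wins ties, this fails. For every $\eta>0$ there are bounded-degree networks in which any set of $\rho n$ assistants leaves a rival spread of at least $((1-\rho)^2-\eta)n$. The degree depends only on $\eta$ and on a positive lower bound for the edge probabilities. Up to $\eta n$, the assistants then protect only themselves and the cases where the source is one of them. The proof constructs, for all $\alpha,\eta>0$, bounded-degree graphs in which *every* set of $\alpha n$ nodes contains the interior of an exactly shortest path for all but $\eta n^2$ pairs of nodes.

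## I. Introduction

Suppose a rumor starts at node A and reaches node D along two paths of equal length, one through B and one through C. If B is an assistant, then D receives the rumor and its rebuttal at the same time. When the rebuttal has priority, B alone protects D. When the rumor has priority, both B and C must be assistants.

Shi et al. [1] introduced these assistants and studied how priorities affect the optimization of their placement against known seeds. An assistant acts only when it is reached, so it can also be placed before the source is known, like a vaccinated individual. Vaccination needs a constant fraction of the nodes of an expander. An assistant does more than block, because its counter-cascade travels with the rumor. This suggests a question: *does a vanishing fraction of assistants give herd immunity in every sparse network?*

We show that the answer depends on the tie rule.

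- If the preventing cascade wins ties, the answer is yes. For average expected out-degree at most $d$, with $d\ge2$, $O(n\log d/\log n)$ assistants hold the rival to any fixed fraction of the nodes. This order is optimal in the worst case (Theorem 1).
- If the rival wins ties, the answer is no. On certain networks of large constant degree, the assistants achieve almost nothing beyond the trivial bound. Herd immunity fails there even if only a constant fraction of the non-assistant users give the rival priority (Theorem 3).

The second result rests on a statement about graphs (Theorem 2). With all edge probabilities equal to 1, it gives bounded-degree graphs in which one may delete any 99% of the nodes, and 99% of the surviving pairs keep their exact distance.

**Earlier work.** Competing cascades and their priorities are studied as optimization problems in [1], [3], [4]. Agents that launch an anti-rumor on hearing the rumor were simulated in [5], and dormant seeds awakened by a competitor appear on lattices in [6]. In the IC-N model [2], randomly arising negative opinions make a cascade decay geometrically along its paths. This is the idea behind our upper bound, to which we add a degree-dependent placement that works in every network.

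The closest results to Theorem 2 concern fault-tolerant expanders [7] and robust or reliable spanners [8], [9]. Those on bounded-degree expanders keep most surviving nodes connected by short paths, but they do not keep distances exact. That is not enough here, since a rival delayed by one step loses the race. We know of no earlier bounded-degree construction with the property in Theorem 2. The tools we borrow are credited where they are used.

## II. Influence Spread Model

### A. C⁻IC Model

We use the reduced model of [1] in which there is no ally cascade. The network is a directed graph $G=(V,E)$ with $n$ nodes and edge probabilities $p_{uv}$. An undirected edge stands for two independent directed edges. Let $S$ be the assistant set.

The source $x$ is activated at time 0. Each newly activated node $u$ has one chance, with probability $p_{uv}$, to activate each inactive out-neighbor $v$ in the next step. Every activated node carries either the rival cascade $C_r$ or the preventing cascade $C_r^-$, and never changes.

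- An activated assistant is $C_r^-$-active.
- The source is $C_r$-active unless it is an assistant.
- Any other node takes the cascade that activated it. If both arrive in the same step, it takes the one with higher priority.

We write $C_r^-\succ C_r$ or $C_r\succ C_r^-$ for the two priorities.

### B. Realization

A *realization* keeps each edge $(u,v)$ "live" independently with probability $p_{uv}$. A node is activated at the time equal to its live distance from $x$. Induction on this distance gives the following, where a path includes its endpoints.

***Lemma 1:*** Under $C_r^-\succ C_r$, a reachable node $y$ is $C_r$-active exactly when *every* shortest live path from $x$ to $y$ avoids $S$. Under $C_r\succ C_r^-$, it is $C_r$-active exactly when *some* such path avoids $S$.

## III. Problem Definition

Let $\sigma_r(S)$ be the expected number of $C_r$-active nodes when $x$ is uniform in $V$ and independent of the realization.

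***Problem 1 (Assistant immunization):*** Given $\varepsilon\in(0,1)$, find the least size of a set $S$ with $\sigma_r(S)\le\varepsilon n$.

A $C_r$-active node requires both itself and the source to lie outside $S$. So under any priority,

$$\sigma_r(S)\le(1-|S|/n)^2\,n. \tag{1}$$

Put $d_u=\sum_v p_{uv}$ and $\bar d=\frac1n\sum_u d_u$.

***Theorem 1:*** Let $C_r^-\succ C_r$.

(a) For every network and every integer $1\le k\le n\ln(1+\bar d)$, some $S$ with $|S|\le k$ has $\sigma_r(S)\le n^{1-\theta}$, where $\theta=k/(n\ln(1+\bar d))$.

(b) For all integers $d\ge2$ and $s\ge1$, there is a network with $n=d^s$ and $\bar d=d$ in which every $S$ has $\sigma_r(S)\ge n-2|S|(1+\log_d n)$.

***Theorem 2:*** For all $\alpha,\eta,\xi\in(0,1]$ there are an integer $\Delta$ and an infinite family of undirected $\Delta$-regular Cayley graphs $G$ with the following property. Take any edge probabilities $p_{uv}\ge\xi$ and any $U\subseteq V$ with $|U|\ge\alpha n$. Let $x,y$ be uniform in $V$, independent of each other and of the realization. With probability at least $1-\eta$, there is a live path from $x$ to $y$ of length exactly $\mathrm{dist}_G(x,y)$ whose interior nodes all lie in $U$.

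***Theorem 3:*** Take the graphs of Theorem 2 with $\alpha=\eta$, and any edge probabilities $p_{uv}\ge\xi$. Suppose the nodes of a set $Q$ use the priority $C_r\succ C_r^-$, and the other nodes use either priority. Then every $S$ satisfies

$$\sigma_r(S)\ge(1-|S|/n)\,|Q\setminus S|-\eta n.$$

In particular, if the rival wins all ties, then (1) is tight up to $\eta n$ for every $S$.

## IV. Problem Solution for the $C_r^-\succ C_r$ Case

### A. Degree-Dependent Placement

*Proof of Theorem 1(a):* For a simple path $P$, let $W(P)=\prod_{u\in P}(1+d_u)^{-1}$. Consider a walk from $x$ that, at node $u$, stops with probability $1/(1+d_u)$ and moves to $v$ with probability $p_{uv}/(1+d_u)$. It follows $P$ and then stops with probability $W(P)\Pr[P\text{ is live}]$. These events are disjoint, so we get the Kraft-type inequality

$$\mathbb E\sum_{P\text{ live, from }x}W(P)\le1.$$

For each source and realization, fix one shortest live path $P_v$ to each reachable node $v$. For $z\in[0,1]^V$ define

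$$F(z)=\mathbb E\sum_{v\text{ reachable}}\ \prod_{u\in P_v}(1-z_u).$$

By Lemma 1, $\sigma_r(S)\le F(\mathbf 1_S)$.

Take $z_u=1-(1+d_u)^{-\theta}$. Then $z_u\le\theta\ln(1+d_u)$, so $\sum_u z_u\le k$ by concavity of the logarithm. Hölder's inequality gives

$$F(z)=\mathbb E\sum_vW(P_v)^\theta\le n^{1-\theta}\Big(\mathbb E\sum_vW(P_v)\Big)^{\theta}\le n^{1-\theta}.$$

We finish by pipage rounding [10]. Raise coordinates until their sum is $\min(k,n)$, which does not increase $F$. While $z$ is not integral, it has two fractional coordinates. Along the line that raises one and lowers the other equally, $F$ is concave. So we can move until one of them is integral without increasing $F$. The final vector is the indicator of the required set. ∎

### B. Tightness

*Proof of Theorem 1(b):* Take the de Bruijn digraph on words of length $s$ over $d$ letters, with all probabilities 1. All in-degrees and out-degrees are $d$, and all distances are at most $s$. At most $(t+1)d^t$ walks of length $t$ visit a given node. Hence a given assistant lies on a shortest path for at most $\sum_{t\le s}(t+1)d^t\le2(s+1)n$ ordered pairs. Apply Lemma 1 and average over the source. ∎

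## V. Problem Solution for the $C_r\succ C_r^-$ Case

We prove Theorem 2. We build a graph in which the shortest paths between a typical pair cross a large two-dimensional grid of nodes. Distant parts of this grid are nearly independent. Any fixed set $U$ therefore occupies the grid like a percolation configuration, and long enough steps let us cross the grid inside $U$.

### A. Quaternion Background

For $\ell\in\{13,17\}$, let $A_\ell$ be the set of the $\ell+1$ integer quaternions of norm $\ell$ with odd positive real part and even imaginary coordinates. Let $\Lambda$ be the group generated by $A_{13}\cup A_{17}$ modulo rational scalars. Each $A_\ell$ is closed under inversion in $\Lambda$. Let $\mathcal T_\ell$ be the $(\ell+1)$-regular Bruhat–Tits tree of $\mathrm{PGL}_2(\mathbb Q_\ell)$, with base vertex $o$. We use three published facts.

**(F1)** ([11]; see [12, Sections 1 and 3].) The group $\Lambda$ acts simply transitively on the vertices of $\mathcal T_{13}\times\mathcal T_{17}$. The set $A_\ell$ sends $o\in\mathcal T_\ell$ to its $\ell+1$ neighbors and fixes $o$ in the other tree.

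**(F2)** ([13], [14]; stated in this form in [15, Theorem 2.1].) Let $N$ be odd and prime to $\ell$, with $\ell$ a square modulo $N$. Let $\Gamma(N)$ be the group of quaternions over $\mathbb Z/N$ whose norm is the square of a unit, modulo scalars. In the Cayley graph of $\Gamma(N)$ with generators $A_\ell$, the adjacency operator has norm at most $2\sqrt\ell$ on mean-zero functions.

**(F3)** ([16, Proposition 3.1].) Suppose an $(\ell+1)$-regular graph satisfies this norm bound. On mean-zero functions of directed edges, its non-backtracking matrix $B$ is unitarily similar to a block-diagonal matrix. Each block is either $\pm1$, or a triangular $2\times2$ matrix with diagonal entries of modulus $\sqrt\ell$ and off-diagonal entry of modulus less than $2\ell$. Consequently, on these functions,

$$\|(B/\ell)^t\|\le(1+2t\sqrt\ell)\,\ell^{-t/2}. \tag{2}$$

We also recall that the sphere of radius $m$ about $o$ in $\mathcal T_\ell$ is $\mathbb P^1(\mathbb Z/\ell^m)$. Quaternions of norm prime to $\ell$ act on it through reduction modulo $\ell^m$, and $\Gamma(\ell^m)\cong\mathrm{PSL}_2(\mathbb Z/\ell^m)$ acts transitively. Each of 13 and 17 is a square modulo every power of the other.

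The *type* of $\gamma\in\Lambda$ is the pair of distances from $o$ to $\gamma o$ in the two trees. Types are preserved by inversion and are coordinatewise subadditive. Let $\Lambda_{i,j}$ be the set of elements of type $(i,j)$. By (F1), $\Lambda_{i,0}$ and $\Lambda_{0,j}$ are the reduced words of length $i$ in $A_{13}$ and of length $j$ in $A_{17}$. Multiplication in either order is a bijection $\Lambda_{i,0}\times\Lambda_{0,j}\to\Lambda_{i,j}$. Counting vertices in the trees gives

$$|\Lambda_{i,j}|\ge13^i17^j,\qquad \#\{\gamma:\ \text{type}\le(i,j)\}\le2\cdot13^i17^j. \tag{3}$$

### B. The Network

Fix an integer $w$, to be chosen in Section V-F. Let $T$ be large in terms of $w$, and put $m=2wT$. Note that $13\cdot17=221$. By the prime number theorem for progressions, there is a prime $q\equiv1\pmod{4\cdot221}$ such that $H=\Gamma(q)\cong\mathrm{PSL}_2(\mathbb F_q)$ satisfies

$$221^{m-w}\le|H|\le2\cdot221^{m-w}. \tag{4}$$

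Both 13 and 17 are squares modulo $q$, so reduction modulo $q$ maps $\Lambda$ to $H$. We use the same symbol for an element and its image.

Let $h$ be the largest integer with $221^h<q$. Since $|H|\le q^3$, we have $m\le3h+3+w$. Hence $m+1\le4h$ for large $T$. Moreover,

$$\text{a nontrivial element of type}\le(2h,2h)\text{ has nontrivial image in }H. \tag{5}$$

Indeed, it is represented by a non-real integer quaternion of norm less than $q^2$, and its imaginary coordinates cannot all be divisible by $q$.

Let $G$ be the Cayley graph on $V=H\times H$, under right multiplication, with generators

$$\Omega=\bigcup_{i+j=4w}\Lambda_{i,j}\times\Lambda_{j,i}.$$

The set $\Omega$ is symmetric. By (5), for large $T$ the graph is simple and regular of degree $\Delta=|\Omega|$, which depends only on $w$.

The next two lemmas show that almost all distances equal $T$. The two factors exchange the roles of the primes so that a typical shortest path must make progress in both directions.

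***Lemma 2:*** For independent uniform $x,y\in V$, we have $\Pr[\mathrm{dist}_G(x,y)<T]\le17\cdot221^{-w}$.

*Proof:* A product of fewer than $T$ generators has coordinates of types at most $(I,J)$ and $(J,I)$, for some $I+J=2m-4w$. Write $I=m-2w+e$ and $J=m-2w-e$. Apply (3) to the first coordinate if $e\ge0$, and to the second otherwise. By (4), these products occupy at most a fraction $2\cdot221^{-w}(13/17)^{|e|}$ of $V$. Sum over $e\in\mathbb Z$. ∎

The following is a two-prime version of the bounded cutoff window of Nestoridi and Sarnak [17].

***Lemma 3:*** If $\gamma$ is uniform in $\Lambda_{m,m}$, its image in $H$ is within total variation distance $100\cdot221^{-w/2}$ of uniform.

*Proof:* Let $P_{i,j}$ be the sum of the right translations of functions on $H$ by the elements of $\Lambda_{i,j}$. These operators are symmetric, and $P_{i,j}=P_{i,0}P_{0,j}=P_{0,j}P_{i,0}$. Choose a joint orthonormal eigenbasis of $P_{1,0}$ and $P_{0,1}$ for the mean-zero functions, and let $\sum'$ range over it. By (F2), the eigenvalues can be written $2\sqrt{13}\cos\vartheta_1$ and $2\sqrt{17}\cos\vartheta_2$ with real angles.

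Put $\chi_i(\vartheta)=\sin((i+1)\vartheta)/\sin\vartheta$. The usual recurrence for reduced words [13] shows that $P_{i,0}+P_{i-2,0}+\cdots$ has eigenvalue $13^{i/2}\chi_i(\vartheta_1)$. The same holds for 17.

Let $i,j<h$. The operator $(P_{i,0}+P_{i-2,0}+\cdots)(P_{0,j}+P_{0,j-2}+\cdots)$ is a sum of at most $2\cdot13^i17^j$ translations. They are distinct by (5). Taking the trace of its square gives

$${\sum}'\chi_i(\vartheta_1)^2\chi_j(\vartheta_2)^2\le2|H|. \tag{6}$$

For $0\le i\le m$, write $i+1=bh+c$ with $0\le c<h$ and $b\le4$. Then $|\sin((i+1)\vartheta)|\le4|\sin h\vartheta|+|\sin c\vartheta|$, that is, $|\chi_i|\le4|\chi_{h-1}|+|\chi_{c-1}|$. So $|\chi_m-\chi_{m-2}/\ell|$ is bounded by a sum of at most ten terms $|\chi_i|$ with $0\le i<h$.

The eigenvalue of $P_{m,m}$ is

$$\lambda=221^{m/2}\,(\chi_m-\chi_{m-2}/13)(\vartheta_1)\,(\chi_m-\chi_{m-2}/17)(\vartheta_2).$$

Minkowski's inequality and (6) give $\sum'\lambda^2\le221^m\cdot100^2\cdot2|H|$. If $\mu$ is the law of the image of $\gamma$, then by (3) and (4),

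$$|H|\sum_{g\in H}\mu(g)^2-1=\frac{\sum'\lambda^2}{|\Lambda_{m,m}|^2}\le4\cdot10^4\cdot221^{-w}.$$

The total variation distance is at most half the square root of the left side. ∎

### C. Random Grid

Let $\gamma$ be uniform in $\Lambda_{m,m}$. Let $(a_i)_{i\le m}$ and $(c_j)_{j\le m}$ be the paths from $o$ to $\gamma o$ in $\mathcal T_{13}$ and $\mathcal T_{17}$. By (F1), they are independent uniform non-backtracking paths. Let $\gamma_{i,j}$ be the unique element sending $(o,o)$ to $(a_i,c_j)$. Then

$$\gamma_{i,j}^{-1}\gamma_{i',j'}\ \text{ has type }\ (|i-i'|,|j-j'|). \tag{7}$$

Take an independent copy $\gamma'$ of $\gamma$ and an independent uniform $(g,g')\in V$. Define

$$Z_{i,j}=(g\gamma_{i,j},\ g'\gamma'_{j,i}),\qquad0\le i,j\le m.$$

Each $Z_{i,j}$ is uniform in $V$. By (7), $Z_{i,j}$ and $Z_{i',j'}$ are adjacent whenever $i'\ge i$, $j'\ge j$ and $i'+j'=i+j+4w$. By Lemma 3, the pair $(Z_{0,0},Z_{m,m})$ is within total variation distance $200\cdot221^{-w/2}$ of uniform on $V\times V$.

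The key property is that whole half-grids decorrelate, at a rate independent of their height. Exponential mixing of this kind, for the tilings defined by quaternion lattices, is the subject of [18]. We prove the finite version that we need.

***Lemma 4:*** There is an absolute constant $C_0$ with the following property. Let $R\ge1$ be an integer. If $f$ is a function of $(Z_{i,j})_{i\le i_0}$ and $f'$ is a function of $(Z_{i,j})_{i\ge i_0+R}$, then

$$|\mathrm{Cov}(f,f')|\le C_0\,2^{-R}\sqrt{\mathrm{Var}f\ \mathrm{Var}f'}.$$

The same holds for the index $j$.

*Proof:* We start with the first coordinate of $Z$. Let $\Sigma$ be the sphere of radius $m$ about $o$ in $\mathcal T_{17}$. Put $u_i=\gamma_{i,0}$ and

$$Y_i=(gu_i,\ u_i^{-1}c_m)\in H\times\Sigma.$$

The state $Y_i$ determines the whole column $(g\gamma_{i,j})_{j\le m}$. Indeed, $u_i^{-1}\gamma_{i,j}$ is the element sending $(o,o)$ to $(o,u_i^{-1}c_j)$, and $u_i^{-1}c_j$ is the $j$th vertex on the path from $o$ to $u_i^{-1}c_m$.

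Let $\mathcal Y$ be the graph on $H\times\Sigma$ that joins $(v,c)$ to $(va,a^{-1}c)$ for $a\in A_{13}$. It is simple by (5). It is the Schreier graph of a transitive action of $\Gamma(q17^m)=H\times\Gamma(17^m)$. Its mean-zero eigenfunctions lift to that group, so it satisfies the norm bound of (F2).

The state $Y_0$ is uniform. The increments $u_i^{-1}u_{i+1}$ form an independent uniform reduced word. Therefore the directed edges $(Y_i,Y_{i+1})$ form a stationary Markov chain with transition matrix $B/13$, where $B$ is the non-backtracking matrix of $\mathcal Y$.

The second coordinate of $Z$ gives an independent chain of the same kind, with 13 and 17 exchanged. Both transition matrices are doubly stochastic. So on mean-zero functions, the $t$th power of their tensor product has norm at most the larger of the two bounds (2). This is $O(2^{-t})$.

Now $f$ depends on the product chain up to time $i_0$, and $f'$ depends on it from time $i_0+R-1$ onward. Condition on the states at these two times and apply the Markov property and the Cauchy–Schwarz inequality. The argument for $j$ is symmetric. ∎

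***Lemma 5:*** With probability tending to 1 as $T\to\infty$, the nodes $Z_{i,j}$ are all distinct.

*Proof:* Two positions whose coordinates both differ by at most $h$ carry distinct nodes, by (5) and (7). For any other two positions, apply Lemma 4 to the indicators that they carry a given node, and sum over the nodes. They coincide with probability at most $1/n+C_02^{-h}$. There are at most $(4h)^4$ pairs, and $n\ge2^h$. ∎

### D. A Crossing Lemma

For $T\ge3$ let

$$\mathcal D=\{(t,b)\in\mathbb Z^2:\ 1\le t\le T-1,\ |b|\le\min(t,T-t)\}.$$

Use the norm $\|(t,b)\|=2|t|+|b|=\max(|2t+b|,|2t-b|)$. A *crossing* is a sequence of points $(t,b_t)\in\mathcal D$, for $1\le t\le T-1$, with $|b_{t+1}-b_t|\le1$. The proof below follows the sparse-islands method of Gács, as presented in [19].

***Lemma 6:*** For every $\eta'>0$ there is $\beta>0$ such that the following holds for all $T\ge3$. Let $D_0\subseteq\mathcal D$ be a random set such that:

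(i) $\Pr[z\in D_0]\le\beta$ for every $z$.

(ii) If $r\ge1$ and $\|z-z'\|>4r$, and the events $A,A'$ are determined by $D_0$ within distance $r$ of $z$ and of $z'$ respectively, then

$$\Pr[A\cap A']\le\Pr[A]\Pr[A']+C_02^{-r}\sqrt{\Pr[A]\Pr[A']}.$$

Then with probability at least $1-\eta'$, some crossing avoids $D_0$.

*Proof:* Put $r_{s+1}=r_s^{3/2}$ and $\beta=r_0^{-8}$. Choose $r_0$ so large that

$$\sum_s100\,r_s^{-1/2}\le1,\qquad 2\sum_sr_s^{-5}\le\eta',\qquad C_02^{-r}\le r^{-8}\ \text{ for }r\ge r_0.$$

In particular $r_{s+1}\ge100r_s$. Define

$$D_{s+1}=\{z\in D_s:\ \text{some }z'\in D_s\text{ has }4r_s<\|z-z'\|\le r_{s+1}/2\}.$$

*Probability estimates.* By induction, the event $z\in D_s$ is determined by $D_0$ within distance $r_s$ of $z$. A ball of radius $r_{s+1}/2$ contains at most $r_{s+1}^2=r_s^3$ lattice points. We claim that $\Pr[z\in D_s]\le r_s^{-8}$ for all $z$. This holds for $s=0$. If it holds for $s$, then (ii) gives

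$$\Pr[z\in D_{s+1}]\le r_s^3\cdot2r_s^{-16}\le r_{s+1}^{-8}.$$

Hence, with probability at least $1-2\sum_s r_s^{-5}\ge1-\eta'$, no $D_s$ has a point within distance $r_{s+1}/2$ of $(0,0)$ or $(T,0)$. Assume this from now on.

*Construction.* By downward induction we build $\varphi_s:[0,T]\to\mathbb R$ that vanishes at $0$ and $T$, has Lipschitz constant at most $\sum_{s'\ge s}100r_{s'}^{-1/2}\le1$, and satisfies

$$|\varphi_s(t)-b|\ge r_s\quad\text{for all }(t,b)\in D_s.$$

For large $s$ the set $D_s$ is empty, and we take $\varphi_s=0$.

Given $\varphi=\varphi_{s+1}$, write $r=r_s$ and $R=r_{s+1}$. Call $(t,b)\in D_s$ an *obstacle* if $|\varphi(t)-b|<r$. No obstacle belongs to $D_{s+1}$. Let $\Theta$ be the set of first coordinates of obstacles, and put

$$\psi(t)=10r\cdot\max\{0,\ 1-10\,\mathrm{dist}(t,\Theta)/R\},\qquad\varphi_s=\varphi+\psi.$$

The function $\psi$ has Lipschitz constant at most $100r/R=100r^{-1/2}$. An obstacle with $t<R/10$ would have norm at most $3R/10+r\le R/2$, which we have excluded. So $\psi(0)=0$, and likewise $\psi(T)=0$.

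Suppose some $z=(t,b)\in D_s$ has $|\varphi_s(t)-b|<r$. If $\psi(t)=0$, then $z$ is an obstacle, which forces $\psi(t)=10r$. Thus $\psi(t)>0$, and some obstacle $z'=(t',b')$ has $|t-t'|<R/10$. Then $|b-b'|\le12r+R/10$, so

$$\|z-z'\|\le12r+3R/10\le R/2.$$

Since $z'\notin D_{s+1}$, it follows that $\|z-z'\|\le4r$. Therefore $\psi(t)\ge10r(1-20r/R)\ge8r$, while $|b-\varphi(t)|\le\|z-z'\|+r\le5r$. This gives $\varphi_s(t)-b\ge3r$, a contradiction.

Finally, $b_t=\lfloor\varphi_0(t)\rfloor$ defines a crossing that avoids $D_0$. ∎

### E. Good Blocks

Fix $U$ with $|U|\ge\alpha n$. Call a grid position $(i,j)$ *usable* if $Z_{i,j}\in U$. For $(t,b)\in\mathcal D$, the *block* $(t,b)$ consists of the $w$ positions

$$(2wt+e,\ 2wt-e),\qquad bw\le e<(b+1)w.$$

They lie in $[0,m]^2$, because $|e|\le2w\min(t,T-t)$. We place a *link*:

- from $(0,0)$ to every position of a block with $t=1$;
- from every position of block $(t,b)$ to every position of block $(t+1,b')$, whenever $|b-b'|\le1$;
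- from every position of a block with $t=T-1$ to $(m,m)$.

Along a link neither coordinate decreases, and their sum increases by $4w$. So every link is mapped by $Z$ to an edge of $G$.

Declare each link *open* with probability $\xi$, independently of the other links and of the grid. When the $Z_{i,j}$ are distinct, different links are mapped to different directed edges. In that case we couple the realization so that open links are live, which is possible since $p_{uv}\ge\xi$. Otherwise we sample the realization separately. In both cases it has its usual law given the grid, so it is independent of the grid.

Put $\delta=\alpha\xi/4$. The block $(t,b)$ is *good* if all of the following hold.

1. At least $\alpha w/2$ of its positions are usable.
2. For every block $(t+1,b')$ with $|b-b'|\le1$, any $\delta w$ or more positions of the first block have an open link to any set of $\delta w$ or more positions of the second.
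3. If $t=1$, at least $\delta w$ of its usable positions have an open link from $(0,0)$. If $t=T-1$, at least $\delta w$ of them have an open link to $(m,m)$.

Let $D_0$ be the set of blocks that are not good.

***Lemma 7:*** The set $D_0$ satisfies condition (ii) of Lemma 6. For any $\beta>0$, it satisfies condition (i) once $w$ is large enough in terms of $\alpha,\xi,\beta$.

*Proof:* The positions of a block have distinct first coordinates. So the number of usable positions has mean at least $\alpha w$ and, by Lemma 4, variance at most $(1+2C_0)w$. Requirement 1 therefore fails with probability $O(1/(\alpha^2w))$.

Requirement 2 fails with probability at most $3\cdot4^w(1-\xi)^{\delta^2w^2}$. Given requirement 1, each count in requirement 3 is binomial with mean at least $2\delta w$, so that requirement fails with probability $O(1/(\delta w))$. All these bounds tend to 0 as $w\to\infty$, uniformly in $T$ and $U$. This proves (i).

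For (ii), note that the goodness of a block depends only on its own nodes $Z_{i,j}$ and on its own links. These are the links leaving it and, if $t=1$, the links entering it. No link belongs to two blocks. Hence $A$ and $A'$ are independent given the grid.

One of the forms $2t\pm b$ differs by more than $4r$ between $z$ and $z'$. It therefore separates the two groups of blocks by more than $2r$. Their positions are then separated in the coordinate $i$ or $j$ by at least $(2r-1)w\ge r$. Apply Lemma 4 to $\Pr[A\mid Z]$ and $\Pr[A'\mid Z]$, whose variances are at most $\Pr[A]$ and $\Pr[A']$. ∎

***Lemma 8:*** If some crossing consists of good blocks, then a sequence of $T$ open links leads from $(0,0)$ to $(m,m)$ through usable positions.

*Proof:* Call a usable position *reached* if open links lead to it from $(0,0)$ through usable positions. The first block of the crossing has at least $\delta w$ reached positions.

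If a block has at least $\delta w$ reached positions, then by requirement 2 fewer than $\delta w$ usable positions of the next block are unreached. That block thus has at least $\alpha w/2-\delta w\ge\delta w$ reached positions.

In the last block, fewer than $\delta w$ usable positions are unreached, and at least $\delta w$ have an open link to $(m,m)$. One of the latter is reached. ∎

### F. Proof of Theorem 2

Take $\beta$ from Lemma 6 with $\eta'=\eta/4$. Choose $w$ so that Lemma 7 gives condition (i) and

$$200\cdot221^{-w/2}+17\cdot221^{-w}\le\eta/2.$$

This fixes $\Delta$. Let $T$ be large enough for Section V-B, and for the failure probability in Lemma 5 to be at most $\eta/4$. None of these choices depends on $U$ or on the edge probabilities, apart from the bounds $\alpha$ and $\xi$.

By Lemmas 5–8, with probability at least $1-\eta/2$ there is a live walk of length $T$ from $Z_{0,0}$ to $Z_{m,m}$ with interior in $U$. The realization is independent of the grid. So replacing $(Z_{0,0},Z_{m,m})$ by a uniform pair $(x,y)$ lowers this probability by at most $200\cdot221^{-w/2}$.

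By Lemma 2, $\mathrm{dist}_G(x,y)\ge T$ except with probability $17\cdot221^{-w}$. When this holds, the walk is a shortest path of $G$. The total failure probability is at most $\eta$, and every large $T$ gives a graph of the family. ∎

## VI. Effect of Priority Settings

*Proof of Theorem 3:* Put $U=Q\setminus S$. If $|U|<\eta n$, there is nothing to prove. Otherwise take a uniform target $y$. With probability at least $(1-|S|/n)|U|/n-\eta$, we have $x\notin S$, $y\in U$, and the path of Theorem 2 exists.

This path is a shortest live path, so each of its nodes is activated exactly one step after its predecessor. The source is $C_r$-active. Every later node of the path is a non-assistant that gives the rival priority, so by induction it is $C_r$-active too. Since $\sigma_r(S)=n\Pr[y\text{ is }C_r\text{-active}]$, the bound follows. ∎

Table I gives the resulting answer to Problem 1, for fixed $\varepsilon\in(0,1)$ and large $n$.

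**TABLE I.** Number of assistants needed for $\sigma_r(S)\le\varepsilon n$

| Priority | Always sufficient | Necessary on some networks |
|---|---|---|
| $C_r^-\succ C_r$, with $\bar d\le d$ and integer $d\ge2$ | $O(n\log d/\log n)$ | $\Omega(n\log d/\log n)$ |
| $C_r\succ C_r^-$ | $\lceil(1-\sqrt\varepsilon)\,n\rceil$ | $(1-\sqrt{\varepsilon+\eta})\,n$, at degree $\Delta(\eta,\xi)$ |

Random priorities do not restore herd immunity. Suppose each node gives the rival priority with probability $\tau>0$, independently of $S$. Averaging Theorem 3 over $Q$ gives $\sigma_r(S)\ge(\tau(1-|S|/n)^2-\eta)n$ on the same networks.

The obstruction also occurs with a known rival seed, as in the original setting of [1]. Add one seed, not eligible as an assistant, with an edge of probability $1/n$ to every node. With probability at least $1/e$ exactly one of these edges is live, and its head is uniform. So Theorem 3 holds for this seed up to a factor $1/e$.

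The degree $\Delta$ in our construction is a very large constant. It remains open how small it can be in terms of $\alpha$ and $\eta$.
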